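# How Many Matrix–Vector Products Does a Multiple Convex Sets Domain Cost?

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized least-squares problem over a union of $L$ known convex sets can be solved one set at a time, with $O(L)$ applications of the sensing matrix. We ask how many of these applications can be shared among the sets. For fixed condition number and relative accuracy $\varepsilon$, the answer depends on an explicit Chebyshev sequence $\varepsilon_1>\varepsilon_2>\cdots\to0$. First, for general convex sets containing the origin, the cost jumps from $O(\log L)$ to $\Theta(L)$ as $\varepsilon$ falls below $\varepsilon_2$. Then we show that subspaces with a quadratic objective behave differently. Their cost is $L^{1-1/k}$, up to logarithmic factors, whenever $\varepsilon_{k+1}<\varepsilon<\varepsilon_k$, so it is sublinear at every fixed accuracy. The upper bounds come from a sketched block Krylov method, and the lower bounds hold for all adaptive randomized algorithms.

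## 1 Introduction

Zhang, Abdi and Fekri [1] study compressive sensing (CS) of a signal known to lie in one of $L$ convex sets. After rescaling, their reconstruction program is

$$
\min_x\ f(x)=\lambda\|x\|_1+\|y-Ax\|_2^2+\|x\|_2^2,\qquad\text{s.t.}\quad x\in\bigcup_{i=1}^L\mathcal C_i. \tag{1}
$$

Instead of solving $L$ convex programs, they run a single iteration that applies $A$ and $A^\top$ once per step on behalf of all the sets. Their convergence guarantees are local.

This raises a question. If we want the *global* optimum of (1), to what extent can one product with $A$ serve many sets? We determine the exponent of $L$ at every accuracy outside a discrete set of thresholds.

### 1.1 Relation with other problems

**Model-based compressive sensing.** For unions of subspaces, projection methods recover the signal in few iterations under restricted isometry assumptions, with error proportional to the noise [2, 3]. They do not solve (1) to a prescribed accuracy. Sketching does so for convex constraints, at a cost that grows with the Gaussian width [4]. Van Dessel and Glineur [5] develop an alternative to enumeration for minimizing a finite minimum of functions. For sets of unrestricted dimension, we know of no earlier $o(L)$ bound at arbitrary fixed accuracy, and of no earlier lower bound on products that grows with $L$.

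**Matrix–vector complexity.** Lower bounds for one linear system are proved in [6, 7]. In particular, Dereziński, Epperly and Meyer [7] obtain the optimal order $\sqrt\kappa\log(1/\varepsilon)$ for positive definite systems. Their bound for transpose-free algorithms uses the conditional law of a queried Haar matrix, which we also use. Amsel et al. [8] select the best of finitely many approximations to an unknown matrix with sublogarithmically many products. Selecting the best constraint set turns out to be polynomially expensive.

**Estimating a fit without computing it.** The closest work in spirit is by Kong and Valiant [9]. They estimate the optimal value of one $d$-dimensional regression from about $d^{1-1/k}$ independent samples, by combining unbiased moment estimates with polynomial approximation. Our algorithm follows that plan, using the random probing of [10]. In our setting $L$ replaces the dimension, and the lower bound has to handle adaptive queries. Our hard instance alternates unknown maps with known "keys", an idea suggested by key-alternating ciphers [11].

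### 1.2 Our contribution

With the thresholds $\varepsilon_k$ of (2) below, the number of products is as follows.

| Accuracy | Subspaces, $\lambda=0$ | Convex sets, $\lambda\ge0$; subspaces, $\lambda>0$ |
|---|---|---|
| $\varepsilon>\varepsilon_2$ | $O(\log L)$ | $O(\log L)$ |
| $\varepsilon_{k+1}<\varepsilon<\varepsilon_k,\ k\ge2$ | $L^{1-1/k}$, within a factor $O(\log L)$ | $\Theta(L)$ |

**Statistical analysis.** The lower bounds reduce to detecting a vector hidden in a network of Haar matrices. The main step shows that information about this vector contracts at each junction of the network, even under adaptive two-sided queries.

**Optimization algorithm.** We run the Krylov sequences of all $L$ subspaces together, and at each step compress their $L$ current vectors into $O(L^{1-1/k})$ random ones. The resulting iterates are mostly noise, but the inner products needed to rank the subspaces remain accurate.

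## 2 System Model

Fix $\kappa>1$, $\lambda\ge0$ and $\varepsilon\in(0,1)$. An algorithm is given $y\in\mathbb R^M$ and closed convex sets $\mathcal C_1,\dots,\mathcal C_L\subset\mathbb R^N$ containing $0$, where $L\ge2$. The matrix $A$ is unknown and satisfies $\|A\|^2\le\kappa-1$. The algorithm may request products $Ax$ and $A^\top z$, adaptively and with randomization. All other computation is free.

Write $|\cdot|$ for the Euclidean norm and $\Pi_S$ for the orthogonal projection onto $S$. Put $b=A^\top y$ and $H=I+A^\top A$, so that $I\preceq H\preceq\kappa I$. The *gain* is

$$
G(x)=f(0)-f(x)=2\langle b,x\rangle-\langle x,Hx\rangle-\lambda\|x\|_1,\qquad G_i=\max_{x\in\mathcal C_i}G(x).
$$

With probability at least $2/3$, the output $\hat x\in\bigcup_i\mathcal C_i$ must satisfy $G(\hat x)\ge(1-\varepsilon)\max_iG_i$. This is the usual criterion $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$.

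Let $Q_{\rm cvx}(L)$ be the least number of products that suffices for all instances in all dimensions. Let $Q_{\rm sub}(L)$ be the same quantity when the sets are subspaces. Define $\omega>0$ and the thresholds by

$$
\cosh\omega=\frac{\kappa+1}{\kappa-1},\qquad \varepsilon_k=\frac{2}{1+\cosh k\omega}=1-\tanh^2\frac{k\omega}2. \tag{2}
$$

Constants $c,C>0$ may depend on the fixed parameters, but never on $L$ or the dimensions.

## 3 Statistical Property

We first describe the testing problem behind the lower bound for subspaces. Let $\sigma$ be the uniform probability measure on $\mathbb S^{n-1}$. For a fixed $\beta\ge5$ and a unit vector $v$, let $\varphi_v(z)\propto e^{\beta n\langle v,z\rangle}$ be a probability density with respect to $\sigma$.

**Definition 1 (Spider).** Fix $k,D\ge2$ and put $\ell=\lceil k/2\rceil$. The spider is the tree with $D$ legs of $\ell$ edges each, joined at a center $o$. Leg $d$ has vertices $(d,0),\dots,(d,\ell)=o$. Its leaf $(d,0)$ carries a known unit vector $v_d$, and its $j$-th edge carries an unknown orthogonal $n\times n$ matrix $W_{d,j}$. A hidden unit vector $z_o$ determines a vector at every vertex through $z_{d,j}=W_{d,j}z_{d,j-1}$.

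Under $\mathbb P_0$, the matrices and $z_o$ are independent and uniform. The law $\mathbb P_1$ has density $\Psi=\prod_d\varphi_{v_d}(z_{d,0})$ with respect to $\mathbb P_0$.

For adjacent vertices $u,w$, let $W_{uw}$ be the edge matrix or its transpose, whichever carries $z_u$ to $z_w$. A *query* chooses $(u,w)$ and a vector $q$, and receives $r=W_{uw}q$. We record $q$ at the end $u$ of the edge and $r$ at the end $w$. Let $S_{uw}$ be the span of the vectors recorded at the end $u$.

**Definition 2 (Separation).** The *subspaces at $u$* are the $S_{uw}$, together with $\operatorname{span}(v_d)$ if $u=(d,0)$. Every vertex is called *guarded*, except the center when $k$ is odd. A transcript is *$\rho$-separated* if $\|\Pi_S\Pi_{S'}\|^2\le\rho$ for any two members $S,S'$ of the list of subspaces at a guarded vertex.

Every path between two leaves contains exactly $k+1$ guarded vertices.

**Lemma 1.** *Let a deterministic algorithm make at most $m$ queries. Suppose that $n$ is large and $\max(m,\log n)/n\le\rho\le n^{-1/k}$. For every event $\mathcal A$ determined by the transcript,*

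$$
\mathbb P_1(\mathcal A)\le\mathbb P_0(\mathcal A)+\mathbb P_0(\text{the transcript is not $\rho$-separated})+C\sqrt{n\rho^k},
$$

*where $C$ depends only on $k,D,\beta$.*

We encode $L=n$ spiders in one sensing matrix, so that each subspace tests one spider. An algorithm with few queries leaves most of them separated. This gives the first lower bound.

**Theorem 1.** *If $\lambda=0$, $k\ge2$ and $\varepsilon<\varepsilon_k$, then for all large $L$,*

$$
Q_{\rm sub}(L)\ge c\,\frac{L^{1-1/k}}{\log L}.
$$

*The hard instances have $M<N=O(L)$, and $A^\top A$ is a multiple of a projection.*

A convex set can also test whether an unknown vector is close to one of exponentially many codewords. This leads to a stronger bound.

**Theorem 2.** *If $\varepsilon<\varepsilon_2$, then $Q_{\rm cvx}(L)\ge cL$ for all large $L$. If moreover $\lambda>0$, then $Q_{\rm sub}(L)\ge cL$ as well.*

**Remark 1.** The algorithm of [1] uses two products per iteration. By Theorem 2, it needs $\Omega(L)$ iterations in the worst case to reach a global accuracy $\varepsilon<\varepsilon_2$, whatever step sizes, penalties or regularizers it uses. The sets in Theorem 2 have descriptions of exponential size, whereas those in Theorem 1 are subspaces of $\mathbb R^{O(L)}$.

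**Example 1.** Take $\kappa=2$ and $\lambda=0$. Then $\varepsilon_2,\dots,\varepsilon_5$ equal $1/9$, $1/50$, $1/289$ and $1/1682$. With the upper bounds of the next section, the accuracies $10^{-1}$, $10^{-2}$ and $10^{-3}$ cost $L^{1/2}$, $L^{2/3}$ and $L^{3/4}$ products for subspaces, up to logarithms. For convex sets, each costs $\Theta(L)$.

## 4 Computational Algorithm

We start with a single set. The following rate for a proximal gradient step is known [12]. We include a proof because we also need the first inequality.

**Lemma 2.** *Let $R$ be a closed convex function, possibly taking the value $+\infty$, with $R(0)=0$. Put $G(x)=-R(x)-\langle x,Hx\rangle$ and $s=(\kappa+1)/2$. Then $x_1=\arg\min_x\{R(x)+s|x|^2\}$ satisfies*

$$
G(x_1)\ge|x_1|^2,\qquad G(x_1)\ge(1-\varepsilon_2)\max G.
$$

*Proof.* Put $\Delta=-R(x_1)-2s|x_1|^2$. Since $-2sx_1\in\partial R(x_1)$, we have $-R(x)\le\Delta+2s\langle x_1,x\rangle$ for all $x$. Taking $x=0$ shows $\Delta\ge0$. Moreover,

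$$
\max G\le\Delta+s^2\langle x_1,H^{-1}x_1\rangle,\qquad G(x_1)=\Delta+\langle x_1,(2sI-H)x_1\rangle.
$$

Both claims follow, because $2s-t\ge1$ and $t(2s-t)\ge\kappa=(1-\varepsilon_2)s^2$ for $t\in[1,\kappa]$. ∎

Take $R(x)=\lambda\|x\|_1-2\langle b,x\rangle$ on $\mathcal C_i$ and $+\infty$ outside. Moving the origin to $x_1$ and repeating solves the problem on $\mathcal C_i$ to any fixed accuracy with $O(1)$ products. Hence $Q_{\rm cvx}(L)=O(L)$, and the only difficulty is choosing $i$.

### 4.1 Sketched block Krylov selection

Let $\lambda=0$ and let $\mathcal C_i$ be a subspace with projection $P_i$. Put $b_i=P_ib$, and let $H_i$ be the restriction of $P_iHP_i$ to $\mathcal C_i$. Then $G_i=\langle b_i,H_i^{-1}b_i\rangle$. Using the Chebyshev polynomial $T_{k+1}$, define $p(t)=\sum_{j=0}^kp_jt^j$ by

$$
1-tp(t)=\frac{1}{\cosh((k+1)\omega)}\,T_{k+1}\!\left(\frac{\kappa+1-2t}{\kappa-1}\right). \tag{3}
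$$

> **Algorithm 1: Sketched Block Krylov Selection**
>
> - **Initialization.** Compute $b$. Discard the indices with $b_i=0$, and return $0$ if none remain. Set $w_i^{(0)}=b_i/|b_i|$ and $m=\lceil C_0\min(L,N)^{1-1/k}\rceil$.
> - **For $j=1$ to $k$.** Draw independent standard Gaussian vectors $g_1,\dots,g_m$ in $\operatorname{span}\{w_i^{(j-1)}\}_i$. Compute $Hg_1,\dots,Hg_m$, and for every $i$ set
> $$w_i^{(j)}=\frac1m\sum_{r=1}^m\langle g_r,w_i^{(j-1)}\rangle\,P_iHg_r .$$
> - **Output.** Repeat the loop independently $\lceil C_0\log L\rceil$ times, and let $\hat\mu_{i,j}$ be the median of $\langle w_i^{(0)},w_i^{(j)}\rangle$ over the repetitions. Choose the $i$ that maximizes $|b_i|^2\sum_{j=0}^kp_j\hat\mu_{i,j}$, and solve the problem on $\mathcal C_i$ to a sufficiently small fixed accuracy.

**Theorem 3.** *Let $\lambda=0$, $k\ge1$ and $\varepsilon>\varepsilon_{k+1}$. For a sufficiently large constant $C_0$, Algorithm 1 reaches accuracy $\varepsilon$ on every union of subspaces, with probability at least $2/3$, using $O(\min(L,N)^{1-1/k}\log L)$ products.*

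The exponent and the thresholds both match Theorem 1.

### 4.2 General convex sets

The point $x_1$ of Lemma 2 depends on $A$ only through $b$. One product therefore gives a candidate in every set, and the candidates can be compared by random probing.

**Theorem 4.** *If $\varepsilon>\varepsilon_2$, then $Q_{\rm cvx}(L)=O(\log L)$ for every $\lambda\ge0$.*

Thus the accuracy of one proximal gradient step can be approached for all sets at logarithmic cost. By Theorem 2, any fixed improvement on that accuracy costs as much as enumeration, up to a constant factor.

## 5 Conclusion

We determined how much work with the sensing matrix can be shared among $L$ constraint sets. For convex sets, the cost jumps from at most logarithmic to linear at $\varepsilon_2=((\kappa-1)/(\kappa+1))^2$. For subspaces with a quadratic objective, the exponent passes through $1/2,2/3,3/4,\dots$ at the thresholds (2). These are worst-case bounds, and they count only products. We leave open the logarithmic factors, the behavior at $\varepsilon=\varepsilon_k$, and the regime in which $\kappa$ or $1/\varepsilon$ grows with $L$.

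## Appendix A. Proof of Theorem 1

The appendices use three standard facts [13, 14].

- **(F1)** If $\xi$ is uniform on $\mathbb S^{p-1}$, $|x|\le1$ and $t\ge0$, then $\Pr(\langle x,\xi\rangle>t)\le e^{-pt^2/2}$.
- **(F2)** Let $\xi$ be uniform on the unit sphere of a subspace of $\mathbb R^n$ of dimension at least $n/2$, and let $\dim S\le\rho n$. Then $\Pr(|\Pi_S\xi|>K\sqrt\rho)\le e^{-cK^2\rho n}$ for $K\ge3$.
- **(F3)** A smooth positive probability density $F$ on $\mathbb S^p$ satisfies $\int F\log F\,d\sigma\le\frac1{2p}\int|\nabla\log F|^2F\,d\sigma$.

*Proof of Theorem 1.* Put $n=L$, $h=\lfloor k/2\rfloor$ and $\ell=\lceil k/2\rceil$. The constants $D$ and $\delta$ are chosen in Step II.

**Step I. The instance.** The unknowns are orthogonal $n\times n$ matrices $O_{d,j}$ for $d\le D$ and $j\le\ell$. A vector $x$ consists of a scalar $x_0$, blocks $x^-_{d,j}\in\mathbb R^n$ for $j\le\ell$, and blocks $x^+_{d,j}\in\mathbb R^n$ for $j\le h$. The blocks of $Ax/\sqrt{\kappa-1}$ are

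$$
x_0,\qquad \frac{x^+_{d,j}-O_{d,j}x^-_{d,j}}{\sqrt2}\quad(j\le h),\qquad O_{d,\ell}x^-_{d,\ell}-\frac1D\sum_{d'}O_{d',\ell}x^-_{d',\ell}\quad(k\text{ odd only}).
$$

Thus $A^\top A/(\kappa-1)$ is a projection. A product with $A$ or $A^\top$ can be simulated by one query to each $O_{d,j}$ or its transpose. Let $y$ be the first basis vector.

The *key* of index $i$ consists of uniform unit vectors $v_{i,d}$ and Haar matrices $U_{i,d,j}$ for $j\le h$, all independent. For odd $k$, put $U_{i,d,\ell}=I$. The keys are known to the algorithm. The subspace $\mathcal C_i$ consists of the $x$ such that, for some $s\in\mathbb R$,

$$
x_0=\delta s,\qquad x^-_{d,1}=\frac{s\,v_{i,d}}{\sqrt D},\qquad x^-_{d,j+1}=U_{i,d,j}x^+_{d,j}\quad(j<\ell).
$$

For even $k$, we also require that $U_{i,d,h}x^+_{d,h}$ be the same for all $d$.

Index $i$ defines a spider with leaf vectors $v_{i,d}$ and matrices $W_{d,j}=U_{i,d,j}O_{d,j}$. Put

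$$
\xi_{i,d}=W_{d,\ell}\cdots W_{d,1}v_{i,d},\qquad\theta_i=\Big|\frac1D\sum_d\xi_{i,d}\Big|^2.
$$

**Step II. The gains.** Let $E_i$ be the minimum of $\langle x,Hx\rangle-\kappa x_0^2$ over $x\in\mathcal C_i$ with $s=1$. Optimizing over $s$ gives

$$
G_i=\frac{(\kappa-1)\delta^2}{\kappa\delta^2+E_i}. \tag{4}
$$

Change variables to $p_{d,0}=\xi_{i,d}/\sqrt D$ and $p_{d,j}=W_{d,\ell}\cdots W_{d,j+1}U_{i,d,j}x^+_{d,j}$ for $1\le j\le h$. Each edge $(d,j)$ with $j\le h$ contributes

$$
|p_{d,j-1}|^2+|p_{d,j}|^2+\tfrac{\kappa-1}2|p_{d,j}-p_{d,j-1}|^2 .
$$

Split each $(p_{d,j})_d$ into its component that is constant in $d$ and its centered component. The minimization decouples. At $j=0$ the two components have squared norms $\theta_i$ and $1-\theta_i$. At $j=h$ their squared norms carry an additional coefficient $t$. The two values of $t$ are $0$ and $\infty$ for even $k$, and $1$ and $\kappa$ for odd $k$.

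Eliminating the last variable replaces $t$ by

$$
\frac{\kappa+1}2-\frac{(\kappa-1)^2/4}{(\kappa+1)/2+t}.
$$

In terms of $\tau=t/\sqrt\kappa$, this is the map $\tau\mapsto(\tau+\tanh\omega)/(1+\tau\tanh\omega)$. Since $\tanh(\omega/2)=1/\sqrt\kappa$, applying it $h$ times gives, for either parity,

$$
E_i=\sqrt\kappa\Big(\theta_i\tanh\frac{k\omega}2+(1-\theta_i)\coth\frac{k\omega}2\Big).
$$

By assumption, $\tanh^2(k\omega/2)<1-\varepsilon$. We can therefore fix small $\delta,\eta>0$ and a large $D$ such that

$$
\theta_i\ge(1-\eta)^2\ \text{ and }\ \theta_{i'}\le2/D\quad\Longrightarrow\quad G_{i'}<(1-\varepsilon)G_i. \tag{5}
$$

**Step III. Planting.** Choose $\beta$ for this $\eta$ by Lemma 4(a) below. Draw the keys and a uniform index $i$. Then draw the $O_{d,j}$ so that spider $i$ has law $\mathbb P_1$.

Since $\langle\xi_{i,d},z_o\rangle=\langle v_{i,d},z_{d,0}\rangle$, we have $\theta_i\ge(1-\eta)^2$ with probability at least $1-De^{-n}$. For $i'\ne i$, the vectors $v_{i',d}$ are independent of all the matrices, so the $\xi_{i',d}$ are independent and uniform. By (F1), with probability $1-o(1)$ we have $\theta_{i'}\le2/D$ for all $i'\neq i$.

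Let $\hat\imath$ be the first index whose set contains the output. By (5), outside an event of probability $o(1)$, success implies $\hat\imath=i$.

**Step IV. Finding the index.** Fix the random choices of an algorithm that uses $Q=\lfloor cL^{1-1/k}/\log L\rfloor$ products. Put $m=D\ell Q$ and $\rho=C_1m(\log n)/n$, with $C_1$ from Lemma 3 below. Then $n\rho^k\le(C_1D\ell c)^k$. For small $c$, Lemma 1 applies and its last term is at most $1/10$.

Fix keys that satisfy Lemma 3. For every $i$, the null law of spider $i$ makes the $O_{d,j}$ independent Haar matrices, so this law does not depend on $i$. Apply Lemma 1 to the event $\{\hat\imath=i\}$ and average over $i$. The success probability is at most

$$
\frac1L+\frac1{10}+\frac1{10}+o(1)<\frac23.\qquad∎
$$

**Lemma 3.** *There is a constant $C_1\ge1$ with the following property. Let $1\le m\le n$ and $\rho=C_1m(\log n)/n$. With probability $1-o(1)$ over the keys, every transcript of $m$ queries to the $O_{d,j}$ is $\rho$-separated for at least $9L/10$ of the spiders.*

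*Proof.* At each end of each $O_{d,j}$, the recorded vectors lie in the range of an $n\times m$ matrix with orthonormal columns. These $2D\ell$-tuples of matrices have a $1/n$-net, in operator norm, of size at most $(3n)^{2D\ell nm}$.

Fix a tuple in the net. Separation for index $i$ involves a bounded number of norms of the form $\|X^\top UY\|$. Here $X,Y$ are fixed and have at most $m$ orthonormal columns, and $U$ is Haar. At a leaf we write $v_{i,d}=Ue_1$, and at a guarded center $U=U_{i,d,h}^\top U_{i,d',h}$. Two $1/4$-nets and (F1) give

$$
\Pr\big(\|X^\top UY\|>\sqrt\rho/2\big)\le9^{2m}e^{-\rho n/32}.
$$

For large $C_1$, index $i$ therefore has some norm above $\sqrt\rho/2$ with probability at most $e^{-\rho n/64}$. The keys are independent, so more than $n/10$ indices do so with probability at most $2^ne^{-\rho n^2/640}$. For large $C_1$, this survives a union bound over the net. Passing from the net to an arbitrary tuple changes each norm by at most $2/n\le\sqrt\rho/2$. ∎

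**Lemma 4.**

*(a) For every $\eta\in(0,1)$ there is $\beta\ge5$ such that $\{z:\langle v,z\rangle\le1-\eta\}$ has mass at most $e^{-n}$ under $\varphi_v$.*

*(b) Let $\beta\ge5$, $\dim S\le\rho n$ and $|\Pi_Sv|^2\le\rho\le1/2$. For $z\sim\sigma$,*

$$
\mathbb E[\varphi_v(z)\mid\Pi_Sz]\le e^{C_\beta\rho n},\qquad C_\beta=\beta+\beta^2/2.
$$

*Proof.* The normalizing constant of $\varphi_v$ is $\psi_n(\beta n)$, where

$$
\psi_n(s)=\int e^{sz_1}d\sigma=\sum_{j\ge0}\frac{s^{2j}}{2^jj!\,n(n+2)\cdots(n+2j-2)}.
$$

A cap of Euclidean radius $r\le1$ has measure at least $(r/3)^n$. Hence $\psi_n(\beta n)\ge e^{\beta n(1-r^2/2)}(r/3)^n$. With $r=\sqrt\eta$, the mass in (a) is at most $(3e^{-\beta\eta/2}/\sqrt\eta)^n$, which proves (a). With $r=1$, we get $\log\psi_n(\beta n)\ge n$.

For (b), put $p=\dim S$ and $t=|\Pi_Sz|$. The conditional expectation is at most

$$
e^{\beta n\sqrt\rho\,t}\,\frac{\psi_{n-p}(\beta n\sqrt{1-t^2})}{\psi_n(\beta n)}.
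$$

The series gives $\psi_{n-p}(s)\le\psi_n(s/\sqrt{1-\rho})\le\psi_n((1+\rho)s)$. The function $\log\psi_n$ is convex and $1$-Lipschitz, and it vanishes at $0$. The logarithm of the display is therefore at most

$$
\beta n\sqrt\rho\,t+\beta\rho n-\big(1-\sqrt{1-t^2}\big)\log\psi_n(\beta n)\le n\big(\beta\sqrt\rho\,t+\beta\rho-t^2/2\big)\le C_\beta\rho n.\qquad∎
$$

## Appendix B. Proof of Lemma 1

We may assume that each query $q$ is a unit vector orthogonal to the current $S_{uw}$. We make the algorithm halt before a query whenever the transcript, with $q$ added to $S_{uw}$, is not $\rho$-separated.

Separation cannot be regained as the subspaces grow. So the event "$\mathcal A$ occurs or the original transcript is not separated" is determined by the halted transcript. By Pinsker's inequality, it suffices to show that the halted transcript satisfies

$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cn\rho^k. \tag{6}
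$$

Let $\mathcal F_t$ be generated by the halted transcript up to step $t$, and let $\Lambda_t=\mathbb E_0[\Psi\mid\mathcal F_t]$ be the likelihood ratio. By induction on $t$, under $\mathbb P_0$ and given $\mathcal F_t$, the edge matrices are independent. Each is uniform among the orthogonal matrices consistent with its recorded pairs. Also, any single $z_u$ is uniform and independent of the matrices.

Let $\Psi_{uw}$ be the product of the factors of $\Psi$ whose leaves lie on the $u$ side of the edge $uw$. It is a function of $z_u$ and of the matrices on that side. Define

$$
F^t_{uw}(z)=\mathbb E_0[\Psi_{uw}\mid\mathcal F_t,z_u=z],\qquad \mu^t_{uw}(z)=\mathbb E_0[F^t_{uw}(W_{uw}^\top z)\mid\mathcal F_t].
$$

If $u$ is the leaf $(d,0)$, then $F^t_{uw}=\varphi_{v_d}$. Otherwise, conditional independence gives

$$
F^t_{uw}=\prod_{u'\sim u,\ u'\ne w}\mu^t_{u'u}. \tag{7}
$$

These functions are smooth and positive. All gradients below are spherical. Put $g^t_{uw}=\nabla\log F^t_{uw}(z_u)$, and note that $|g^t_{uw}|\le D\beta n$. We omit the superscript when $t=m$.

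**Step I. The information in the answers.** We prove that

$$
\mathrm{KL}\le\frac C{n^3}\sum_{(u,w)}\mathbb E_1\Big[|\Pi_{S_{uw}}g_{uw}|^2\,|g_{wu}|^2\Big], \tag{8}
$$

where the sum is over ordered pairs of adjacent vertices.

For smooth functions $F,F'$ on $\mathbb S^{n-1}$ and a skew-symmetric matrix $\Omega$,

$$
\int F(z)\langle\nabla F'(z),\Omega z\rangle\,d\sigma=\frac1{n-2}\int\langle\nabla F',\Omega\nabla F\rangle\,d\sigma. \tag{9}
$$

To see this, extend both functions homogeneously of degree $0$, and apply the divergence theorem on the unit ball to $F\,\Omega^\top\nabla F'$. Its divergence is $\langle\nabla F',\Omega\nabla F\rangle$, which is homogeneous of degree $-2$. The origin contributes nothing, since $n\ge3$.

Suppose that step $t$ asks $(u,w,q)$ and receives $r$. Under $\mathbb P_0$, the vector $r$ is uniform on the unit sphere orthogonal to the previous $S_{wu}$. This step changes neither $F_{uw}$ nor $F_{wu}$, and

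$$
\Lambda_t=\mathbb E_0\Big[\int F^t_{uw}(z)\,F^t_{wu}(W_{uw}z)\,d\sigma(z)\ \Big|\ \mathcal F_t\Big].
$$

Let $\zeta$ be a unit tangent vector to that sphere at $r$, and put $\Omega=\zeta r^\top-r\zeta^\top$. Replacing $r$ by $e^{s\Omega}r$ replaces the conditional law of $W_{uw}$ by that of $e^{s\Omega}W_{uw}$. Differentiating at $s=0$ and using (9) gives

$$
\partial_\zeta\log\Lambda_t=\frac1{n-2}\,\mathbb E_1\big[\langle g^t_{wu},\Omega W_{uw}g^t_{uw}\rangle\mid\mathcal F_t\big].
$$

Since $W_{uw}^\top r=q$, the inner product has absolute value at most

$$
|\langle g^t_{uw},q\rangle|\,|g^t_{wu}|+|\langle g^t_{wu},r\rangle|\,|g^t_{uw}|.
$$

The conditional density of $r$ under $\mathbb P_1$ is $\Lambda_t/\Lambda_{t-1}$. By (F3) and Jensen's inequality, the conditional divergence of step $t$ is at most

$$
\frac C{n^3}\,\mathbb E_1\Big[\langle g^t_{uw},q\rangle^2|g^t_{wu}|^2+\langle g^t_{wu},r\rangle^2|g^t_{uw}|^2\ \Big|\ \mathcal F_{t-1}\Big]. \tag{10}
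$$

We next remove the dependence on time. Fix an edge and let $\mathcal G_t$ be generated by $\mathcal F_t$, $W_{uw}$ and $z_u$. Under $\mathbb P_0$, the two sides of the edge are independent given $\mathcal G_t$. Bayes' formula gives

$$
\mathbb E_1\big[\nabla\log\Psi_{uw}\otimes\nabla\log\Psi_{wu}\mid\mathcal G_t\big]
=\frac{\nabla F^t_{uw}(z_u)\otimes\nabla F^t_{wu}(z_w)}{F^t_{uw}(z_u)\,F^t_{wu}(z_w)}
=g^t_{uw}\otimes g^t_{wu}.
$$

So $g^t_{uw}\otimes g^t_{wu}$ is a $\mathbb P_1$-martingale. The choice of edge at step $t$ and the vectors $q,r$ are $\mathcal G_t$-measurable. By Jensen's inequality, replacing both gradients $g^t$ by $g^m$ can only increase the expectation of (10). The vectors recorded at the end $u$ form an orthonormal basis of $S_{uw}$. Summing over $t$ with the chain rule for divergence proves (8).

**Step II. The hidden vectors stay far from the recorded subspaces.** We show that, outside an event of $\mathbb P_1$-probability at most $n^{-2k-2}$,

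$$
\text{the final transcript is $C\rho$-separated, and }\ |\Pi_{S_{uw}}z_u|^2\le C\rho\ \text{ for all }(u,w). \tag{11}
$$

Suppose that the leaves on the $u$ side of an edge satisfy the separation condition at a level $\rho'\in[\rho,1/2]$. Lemma 4(b) bounds the function $\mu^t$ leaving each of these leaves. The other functions $\mu^t$ arise from these by products and averages, so

$$
\sup\mu^t_{uw}\le e^{DC_\beta\rho'n}. \tag{12}
$$

After an executed query, $\rho$-separation can fail only at the vertex that received the answer. In particular, it holds at all leaves except possibly one, say $u=(d,0)$, with neighbor $w$. Hence

$$
\Lambda_t=\int\varphi_{v_d}\,\mu^t_{wu}\,d\sigma\le e^{DC_\beta\rho n}.
$$

Consider the event that some answer has a projection longer than $K\sqrt\rho$ onto another subspace at its vertex. By (F2) and the last bound, its $\mathbb P_1$-probability is at most $mD\,e^{(DC_\beta-cK^2)\rho n}$. Since $\rho n\ge\log n$, a large constant $K$ makes this at most $n^{-2k-3}$. Outside this event, the final transcript is $\rho'$-separated with $\rho'=(K+1)^2\rho$.

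Given such a transcript, the conditional law of $z_u$ under $\mathbb P_1$, multiplied by $\Lambda_m$, is

$$
\prod_{w\sim u}\mu_{wu}\,d\sigma\quad\text{at a non-leaf},\qquad \mu_{wu}\,\varphi_{v_d}\,d\sigma\quad\text{at a leaf}.
$$

By (12), these measures are at most $e^{DC_\beta\rho'n}$ times $\sigma$ and $\varphi_{v_d}\sigma$, respectively. Under $\sigma$, (F2) bounds the probability of $|\Pi_{S_{uw}}z|>\sqrt{\rho'}+K'\sqrt\rho$ by $e^{-cK'^2\rho n}$. The same bound holds at a leaf under $\varphi_{v_d}\sigma$. Indeed, $|\Pi_{S_{uw}}v_d|\le\sqrt{\rho'}$, and the component of $z$ orthogonal to $v_d$ has a uniform direction. Integrating over transcripts under $\mathbb P_0$ and taking $K'$ large proves (11).

**Step III. Contraction along the spider.** Let $\Sigma_{uw}=\Pi_{z_u^\perp}S_{uw}$ and $\tilde g_{uw}=\Pi_{\Sigma_{uw}}g_{uw}$. Then $W_{uw}\Sigma_{uw}=\Sigma_{wu}$. Since $g_{uw}\perp z_u$, we also have $|\Pi_{S_{uw}}g_{uw}|\le|\tilde g_{uw}|$.

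The function $\mu_{uw}$ is invariant under all orthogonal maps that fix $S_{wu}$ pointwise. Its gradient at $z_w$ therefore lies in $\Sigma_{wu}$. Differentiating the definition of $\mu_{uw}$ and projecting onto $\Sigma_{wu}$ gives

$$
\nabla\log\mu_{uw}(z_w)=\mathbb E_1[W_{uw}g_{uw}\mid\mathcal F_m,z_w]=\mathbb E_1[W_{uw}\tilde g_{uw}\mid\mathcal F_m,z_w].
$$

Writing $\|\cdot\|_4$ for the norm of $L^4(\mathbb P_1)$, we obtain

$$
\|\nabla\log\mu_{uw}(z_w)\|_4\le\|\tilde g_{uw}\|_4. \tag{13}
$$

Suppose that (11) holds. For large $n$, every $p'\in S_{uw}$ satisfies $|p'|\le2|\Pi_{z_u^\perp}p'|$. If $u$ is guarded and $p$ lies in another subspace at $u$, then

$$
|\langle\Pi_{z_u^\perp}p,\Pi_{z_u^\perp}p'\rangle|=|\langle p,p'\rangle-\langle p,z_u\rangle\langle p',z_u\rangle|\le C\sqrt\rho\,|p|\,|p'|.
$$

This has two consequences on the event (11).

- At a leaf, $g_{uw}=\beta n\,\Pi_{z_u^\perp}v_d$, so $|\tilde g_{uw}|\le Cn\sqrt\rho$.
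- At any other guarded vertex, (7) gives $|\tilde g_{uw}|\le C\sqrt\rho\sum_{u'\sim u,\,u'\ne w}|\nabla\log\mu_{u'u}(z_u)|$.

The complement of (11) adds at most $D\beta n\cdot n^{-(k+1)/2}\le Cn\rho^{(k+1)/2}$ to $\|\tilde g_{uw}\|_4$. At an unguarded center we use only $|\tilde g_{uw}|\le|g_{uw}|$.

Let $\nu_{uw}$ be the number of guarded vertices, endpoints included, on the path to $u$ from a leaf on the $u$ side. It does not depend on the leaf, and $\nu_{uw}+\nu_{wu}=k+1$. Induction on the length of this path, using (7) and (13), gives

$$
\|\tilde g_{uw}\|_4\le Cn\rho^{\nu_{uw}/2},\qquad\|g_{uw}\|_4\le Cn\rho^{(\nu_{uw}-1)/2}.
$$

By the Cauchy–Schwarz inequality, each expectation in (8) is at most $Cn^4\rho^{\nu_{uw}+\nu_{wu}-1}=Cn^4\rho^k$. This proves (6). ∎

## Appendix C. Proof of Theorem 2

**Step I. The instance for $\lambda=0$.** Put $n=L$ and $a=\cosh\omega$. For an unknown orthogonal $n\times n$ matrix $O$, let

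$$
A(x_0,x^-,x^+)=\sqrt{\kappa-1}\,\Big(x_0,\ \frac{x^+-Ox^-}{\sqrt2}\Big),\qquad y=(1,0).
$$

Let $\mathcal Z\subset\mathbb S^{n-1}$ be a codebook of size $\lceil e^{\eta^2n/4}\rceil$, to be chosen in Step II. Define the polyhedral cones

$$
\mathcal C_i=\{s\,(\delta,e_i,z/a):\ s\ge0,\ z\in\operatorname{conv}\mathcal Z\}.
$$

Formula (4) holds with

$$
E_i=\frac{\kappa-1}2\min_{z\in\operatorname{conv}\mathcal Z}\Big(a+\frac{|z|^2-2\langle z,Oe_i\rangle}a\Big).
$$

Choose $\beta$ for $\eta$ by Lemma 4(a). Let $\mathbb P_0$ be Haar measure, and let $\mathbb P_i$ have density $|\mathcal Z|^{-1}\sum_{z\in\mathcal Z}\varphi_{e_i}(O^\top z)$. Under $\mathbb P_i$, the column $Oe_i$ has density $\varphi_z$ for a uniformly chosen codeword $z$. Given $Oe_i$, every other column is uniform on the unit sphere of its orthogonal complement. By Lemma 4(a), (F1) and a union bound, with probability $1-o(1)$,

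$$
E_i\le\frac{\kappa-1}2\Big(a-\frac{1-2\eta}a\Big),\qquad E_j\ge\frac{\kappa-1}2\Big(a-\frac{2\eta}a\Big)\quad\text{for all }j\ne i.
$$

Fix $\varepsilon'\in(\varepsilon,\varepsilon_2)$ and recall that $\varepsilon_2=a^{-2}$. For small enough $\delta$ and $\eta$, these inequalities imply

$$
G_j\le(1-\varepsilon')G_i\quad\text{for all }j\ne i. \tag{14}
$$

**Step II. The codebook.** We use a soft-covering argument with doubly exponential concentration, as in [15]. Put $\rho=\eta^2/(16C_\beta)$. Consider triples $(p,X,v)$, where $p\le\rho n$ is an integer, $X$ is orthogonal, and $v$ is a unit vector with $\sum_{j\le p}v_j^2\le\rho$. Define

$$
\mu_{p,X,v}(z)=\mathbb E_J\,\varphi_v(JXz),
$$

where $J$ is uniform among the orthogonal matrices fixing $e_1,\dots,e_p$. This function has $\sigma$-mean $1$, and Lemma 4(b) bounds it by $e^{C_\beta\rho n}$.

Draw the codewords independently from $\sigma$. By Hoeffding's inequality, the average of $\mu_{p,X,v}$ over $\mathcal Z$ is below $0.95$ with probability at most $\exp(-ce^{\eta^2n/8})$. The logarithm of $\mu_{p,X,v}(z)$ is $\beta n$-Lipschitz in $X$ and in $v$. The triples have an $n^{-2}$-net of size $e^{O(n^2\log n)}$. For large $n$, we can therefore fix $\mathcal Z$ so that the average is at least $0.9$ for every triple.

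**Step III. Finding the index.** Consider a deterministic algorithm with at most $\rho L/10$ products. Let $S$ be the span of the vectors recorded at the input end of $O$, and put $p=\dim S$. Under $\mathbb P_0$ and given the transcript, $O^\top$ has the law of $YJX$. Here $X,Y$ are orthogonal matrices determined by the transcript, and $Y$ maps $\operatorname{span}(e_1,\dots,e_p)$ onto $S$.

The likelihood ratio of the transcript under $\mathbb P_i$ is thus the average of $\mu_{p,X,Y^\top e_i}$ over $\mathcal Z$. It is at least $0.9$ whenever $|\Pi_Se_i|^2\le\rho$. Since $\sum_i|\Pi_Se_i|^2=p\le\rho L/10$, this holds for at least $9L/10$ indices. With $\hat\imath$ as in Appendix A,

$$
\frac1L\sum_i\mathbb P_i(\hat\imath\ne i)\ge0.9\Big(0.9-\frac1L\Big).
$$

By (14), the average success probability is at most $0.19+o(1)$. Averaging over random choices gives the same bound for randomized algorithms.

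**Step IV. Cones with $\lambda>0$.** Replace $y$ by $Ry$ for a large scalar $R$. The sets are cones, so after dividing all gains by $R^2$, this is the same as replacing $\lambda$ by $\lambda/R$. The rescaled maximizers have norm at most $1$. For fixed $L$, the rescaled optimal gains therefore converge to those for $\lambda=0$, uniformly in $O$. For large $R$, (14) still holds with a slightly smaller $\varepsilon'>\varepsilon$.

**Step V. Subspaces with $\lambda>0$.** Start from the instance of Step IV. Write $\mathcal C_i=\{B_it:t\ge0\}$, where the columns of $B_i$ are the vectors $(\delta,e_i,z/a)$ for $z\in\mathcal Z$. For a large integer $T$, define the subspace

$$
\mathcal C_i'=\{(B_it,\ T^{-3/4}t,\dots,T^{-3/4}t):\ t\in\mathbb R^{\mathcal Z}\},
$$

with $T$ copies of $T^{-3/4}t$. On the new coordinates, extend $A$ by $\sqrt{\kappa-1}\,I$, and extend $y$ by entries equal to $\lambda/(2\sqrt{\kappa-1})$. Writing $t=t^+-t^-$, the new gain is

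$$
G(B_it)-2\lambda T^{1/4}\|t^-\|_1-\kappa T^{-1/2}|t|^2.
$$

At its maximizer $x_*$ on $\mathcal C_i$, the concave function $G$ has a supergradient $\xi$ with $\langle\xi,x-x_*\rangle\le0$ for all $x\in\mathcal C_i$. Hence

$$
G(B_it)\le G_i-\langle\xi,B_it^-\rangle\le G_i+K\|t^-\|_1,
$$

with $K$ independent of $O$ and $T$. For large $T$, the new optimal gain is thus at most $G_i$. Also, $x_*=B_it$ for some $t\ge0$ that is bounded uniformly in $O$. So the new optimal gain tends to $G_i$ as $T\to\infty$, uniformly in $O$. The gap (14) persists, and the added blocks reveal nothing about $O$. ∎

## Appendix D. Proof of Theorem 3

Put $\alpha=1/\cosh((k+1)\omega)$. The spectrum of $H_i$ lies in $[1,\kappa]$. Hence $|b_i|^2\le\kappa G_i$, and (3) gives

$$
|\langle b_i,p(H_i)b_i\rangle-G_i|\le\alpha G_i.
$$

By Lemma 5 below, with probability at least $2/3$ every score is within $(\alpha+C\eta)G_i$ of $G_i$. The selected index then has optimal gain at least

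$$
\frac{1-\alpha-C\eta}{1+\alpha+C\eta}\,\max_iG_i .
$$

We have $(1-\alpha)/(1+\alpha)=1-\varepsilon_{k+1}>1-\varepsilon$. So a small $\eta$ and $O(1)$ final proximal gradient steps suffice. The total number of products is $O(km\log L)$. ∎

**Lemma 5.** *Fix $\eta>0$ and arbitrary unit vectors $w_i^{(0)}\in\operatorname{range}P_i$. If $C_0$ is large enough, then with probability at least $2/3$,*

$$
|\hat\mu_{i,l}-\langle w_i^{(0)},H_i^lw_i^{(0)}\rangle|\le\eta\qquad\text{for all }i\le L,\ 0\le l\le k.
$$

*Proof.* Put $n=\min(L,N)$ and drop the index $i$. At step $j$, let $\Gamma_j=\frac1m\sum_rg_rg_r^\top$, so that $w^{(j)}=PH\Gamma_jw^{(j-1)}$. The sampling space $V$ contains $w=w^{(j-1)}$ and has dimension at most $n$. Given the earlier steps, $\Gamma_jw$ has mean $w$ and covariance $(|w|^2\Pi_V+ww^\top)/m$. For $C_0\ge1$, it follows that

$$
\mathbb E|w^{(j)}|^2\le\kappa^{2j}\Big(1+\frac{n+1}m\Big)^j\le\kappa^{2j}\big(3n^{1/k}\big)^j.
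$$

The sequence $X_j=\langle(PHP)^{l-j}w^{(0)},w^{(j)}\rangle$, $0\le j\le l$, is a martingale. It starts at the desired moment and ends at its estimator. Its $j$-th increment has variance at most $2\kappa^{2(l-j+1)}\mathbb E|w^{(j-1)}|^2/m$. Therefore

$$
\operatorname{Var}X_l\le\frac{2k\kappa^{2k}\,(3n^{1/k})^{k-1}}m\le\frac{2k\kappa^{2k}3^{k-1}}{C_0}.
$$

For large $C_0$, Chebyshev's inequality bounds the probability of an error above $\eta$ by $1/4$. By Hoeffding's inequality, the median has an error above $\eta$ with probability at most $L^{-C_0/8}$. A union bound over $i$ and $l$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Compute $b=A^\top y$. Without further products, compute

$$
x_i=\arg\min_{x\in\mathcal C_i}\Big\{\lambda\|x\|_1-2\langle b,x\rangle+\frac{\kappa+1}2|x|^2\Big\}\qquad\text{for all }i.
$$

By Lemma 2, $G(x_i)\ge(1-\varepsilon_2)G_i$ and $G(x_i)\ge|x_i|^2$. The only unknown term in $G(x_i)$ is $\langle x_i,Hx_i\rangle$.

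Apply Lemma 5 with $k=1$, $P_i=I$ and $w_i^{(0)}=x_i/|x_i|$, omitting any $x_i$ equal to zero, whose gain is known. This uses $O(\log L)$ products. With probability at least $2/3$, it estimates every $G(x_i)$ within $\eta|x_i|^2\le\eta G(x_i)$. The candidate with the largest estimate then has gain at least

$$
\frac{1-\eta}{1+\eta}\,(1-\varepsilon_2)\max_iG_i,
$$

which is at least $(1-\varepsilon)\max_iG_i$ for small $\eta$. ∎
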